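# The Number of Measurements Needed to Correct Errors by $L_1$ Norm Minimization, to Second Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosen, Park, Glick and Zhang gave the sufficient condition $(m-n)/n\ge 2k/\sigma$ for $L_1$ norm minimization to solve $m$ linear equations in $n$ unknowns correctly when $k$ of them contain errors $\pm1$. We consider the best guarantee that any $(m\times n)$ matrix can give for all patterns of $k$ errors. For all $m\ge n$, the largest such $k$ is shown to lie between $\rho_*m-C\sqrt{mn}+cm/n$ and $\rho_*m-c\sqrt{mn}+Cm/n$. Here $\rho_*=0.2390\ldots$, and $c,C$ are positive absolute constants. Consequently, for $n\le k\le cn^3$, the least sufficient number of measurements is $k/\rho_*+\Theta(\sqrt{nk})$. For $0\le\delta\le1/5$, correcting a fraction $\rho_*-\delta$ of the data takes $\Theta(n\min\{\delta^{-2},n^2\})$ measurements. The main contribution is the necessity of the square root term for every matrix, with no logarithmic loss.

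**Keywords:** overdetermined linear systems, outliers, 1-norm, exact recovery, number of measurements, neighborly polytopes

## 1. Introduction

Consider an overdetermined system $Ax\approx b$, with a real $(m\times n)$ matrix $A$ and data $b=Ax_c+d$. The vector $x_c$ is to be found, and $d$ has at most $k$ nonzero elements, of unknown position and size. An estimate $x^*$ is computed from

$$\min_x\|Ax-b\|_1. \tag{1}$$

Rosen, Park, Glick and Zhang [18] asked how many measurements guarantee $x^*=x_c$. Their Theorem 2.1 gives, for errors $\pm1$, the sufficient condition

$$(m-n)/n\ge 2k/\sigma, \tag{2}$$

where $\sigma$ bounds from below the singular values of certain $(n\times n)$ matrices formed from $A$. For fixed $\sigma$ this calls for a number of measurements of order $nk$.

Much better guarantees are known for well chosen matrices. Let $k_*(m,n)$ be the largest $k$ such that, for some $(m\times n)$ matrix, (1) corrects every pattern of $k$ errors. Let $Z$ be a standard normal variable, and put

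$$t_*=\sqrt{2\ln2},\qquad \rho_*=\Pr(|Z|>t_*)=0.2390\ldots.$$

Random matrices correct a constant fraction of errors [2], and bounds on this fraction for Gaussian matrices are given in [3, 20]. Dwork, McSherry and Talwar [4] identified $\rho_*$ as the Gaussian threshold for large $m/n$. Karmalkar and Price [9] showed that $Cn/\delta^2$ Gaussian measurements suffice for any fraction below $\rho_*-\delta$.

The same question arises in geometry. When positive, $k_*(m,n)$ is the greatest neighborliness of a centrally symmetric polytope of dimension $m-n$ with $2m$ vertices [13, 15]. In that setting Schneider [19] had already proved that $\liminf_{m\to\infty}k_*/m\ge0.2390$ for every $n$.

Less is known about limits that apply to all matrices. McMullen and Shephard [14] proved $k_*\le(m-n+1)/3$ for $n\ge2$, and Linial and Novik [13] determined $k_*$ up to a constant factor. These results leave open whether a designed matrix can approach $\rho_*$ with far fewer than $n/\delta^2$ rows. Lower bounds for subspace embeddings, such as [12], do not answer this question, since they concern specially constructed subspaces.

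It is shown here (Theorem 2.1) that for all $m\ge n\ge1$,

$$\rho_*m-C\sqrt{mn}+c\,\frac mn\ \le\ k_*(m,n)\ \le\ \rho_*m-c\sqrt{mn}+C\,\frac mn. \tag{3}$$

The upper bound is the main result. It holds even when only errors $\pm1$ must be corrected. It shows that no matrix improves the order $n/\delta^2$ of [9] when $1/n\le\delta\le1/5$. The two bounds together show that the fraction $\rho_*$ itself is first reached when $m$ is of order $n^3$.

The lower bound uses standard tools and rows distributed uniformly on a sphere, a design also studied by Flores [6]. It is proved in §2. The upper bound is proved in §3, and the resulting numbers of data points are given in §4.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change, and $a\lesssim b$ means $a\le Cb$. The Euclidean norm is $|\cdot|$. The operator, Frobenius and trace norms of a matrix are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\varphi$ for the density of $Z$, and $g$ for a standard normal vector in $\mathbf R^n$.

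## 2. Conditions for a guaranteed correct solution

### 2.1. Necessary and sufficient conditions

We say that $A$ *corrects $k$ errors* if $x_c$ is the only solution of (1) whenever $d$ has at most $k$ nonzero elements. The following criterion is well known (see [5, 13]). The matrix corrects $k$ errors if and only if

$$\sum_{i\in\Lambda}|y_i|<\tfrac12\|y\|_1\quad\text{for all } y=Ax,\ x\ne0,\ |\Lambda|=k. \tag{4}$$

Indeed, if $d$ is supported on $\Lambda$, then

$$\|y-d\|_1-\|d\|_1\ge\|y\|_1-2\sum_{i\in\Lambda}|y_i|.$$

Equality holds when $y$ is scaled so that $\|y\|_\infty\le1$ and the $d_i=\pm1$, $i\in\Lambda$, agree in sign with the $y_i$. So (4) is already necessary for correcting all patterns of $k$ errors $\pm1$. Note that (4) forces $A$ to have rank $n$, and $k<m/2$.

The sum of the $k$ largest of the $|y_i|$ equals

$$\min_{t\ge0}\Big(kt+\sum_i(|y_i|-t)_+\Big), \tag{5}$$

and for $k\ge1$ the minimum is attained at the $k$th largest. This leads us to the functions

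$$\psi(y)=(|y|-t_*)_+-\tfrac12|y|,\qquad q(r)=\rho_*t_*+\mathbb E\,\psi(rZ),\quad r\ge0.$$

We have $q'(r)=2\varphi(t_*/r)-\varphi(0)$. Since $2\varphi(t_*)=\varphi(0)$, direct calculation gives $q(1)=q'(1)=0$. Also, $q$ is convex and $q''(1)>0$. Hence

$$q(r)\ge c\min\{(r-1)^2,\ |r-1|\}. \tag{6}$$

**Theorem 2.1.** *There are absolute constants $c,C>0$ such that the following hold for all integers $m\ge n\ge1$ and $0\le k\le m$.*

**SC:** *If $k\le\rho_*m-C\sqrt{mn}+cm/n$, then some $(m\times n)$ matrix corrects $k$ errors.*

**NC:** *If some $(m\times n)$ matrix corrects $k$ errors, then $k\le\rho_*m-c\sqrt{mn}+Cm/n$.*

This gives (3), since rounding to an integer can be absorbed in the term $C\sqrt{mn}$.

### 2.2. Proof of the sufficient condition

Choose the rows $a_i$ independently and uniformly on the sphere of radius $\nu=\mathbb E|g|\le\sqrt n$. For a unit vector $x$, the law of $Y=\langle a_i,x\rangle$ does not depend on $x$. The function $F(r)=\mathbb E\,\psi(rY)$ is convex on $r\ge0$.

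The function $\psi$ is $\frac12$-Lipschitz and vanishes at zero. Symmetrization and the contraction principle [10] therefore give, with independent random signs $\epsilon_i$,

$$\mathbb E\sup_{|x|=1}\sum_i\big(\psi(\langle a_i,x\rangle)-F(1)\big)\le\mathbb E\Big|\sum_i\epsilon_ia_i\Big|\le\sqrt{mn}.$$

Taking $t=t_*$ in (5), we see that some matrix satisfies (4) whenever

$$kt_*+mF(1)+\sqrt{mn}<0. \tag{7}$$

Let $\xi=|g|/\nu$ be independent of $Y$. Then $\xi Y$ is standard normal and $\mathbb E\xi=1$. By Jensen's inequality,

$$F(1)\le\mathbb EF(\xi)=-\rho_*t_*. \tag{8}$$

To improve (8), note that the density $p$ of $Y$ is proportional to $(1-y^2/\nu^2)_+^{(n-3)/2}$ for $n>3$. It tends to $\varphi$ locally uniformly as $n\to\infty$. So for large $n$ we have $F''(r)=2t_*^2r^{-3}p(t_*/r)\ge c$ on $[\frac12,\frac32]$, and thus

$$F(r)\ge F(1)+F'(1)(r-1)+c\min\{(r-1)^2,\tfrac14\},\qquad r\ge0.$$

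Since $\sqrt n(\xi-1)$ tends in law to $N(0,\frac12)$, taking expectations gives $F(1)\le-\rho_*t_*-c/n$ for all $n\ge n_1$, where $n_1$ is an absolute constant. With (7), this proves **SC** for $n\ge n_1$.

For $n<n_1\le m$, delete columns from a suitable $(m\times n_1)$ matrix. This preserves (4) and changes only the constants. For $m<n_1$ the hypothesis of **SC** is void if $C$ is large. □

## 3. Verification of the necessary condition

We test (4) on random vectors of two kinds. Centered Gaussian vectors show that a nearly optimal matrix has very regular rows. We then generate a Gaussian vector in two stages, and adapt the covariance of the second stage to the outcome of the first. The gain from doing so is the trace norm of a random Hessian, which the regularity of the rows forces to be at least $c\sqrt{mn}$. Steering by a Hessian is an idea used by Subag [21] for spin glasses. There the objective function is random, whereas here $A$ is arbitrary.

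### 3.1. Normalization

Let $A$ correct $k$ errors, and put

$$\rho=k/m,\qquad\theta=\rho_*-\rho,\qquad D=m/n.$$

We must show that $\theta+C/n\ge cD^{-1/2}$. Since $\rho<\frac12$ and $D\ge1$, we may assume that $\rho\ge\frac15$ and that $n$ exceeds a large absolute constant.

Condition (4) depends only on the range of $A$. We may therefore assume that the rows are in Lewis position [11]: $a_i=r_iu_i$, with $r_i\ge0$, $|u_i|=1$, and

$$\sum_ir_iu_iu_i^T=DI. \tag{9}$$

This position is obtained by minimizing $\sum_i|Ra_i|$ subject to $\det R=1$, and rescaling. Taking the trace in (9), and then using the Cauchy–Schwarz inequality, gives

$$\sum_ir_i=m,\qquad\|Ax\|_1\le m|x|/\sqrt n. \tag{10}$$

Averaging (4) over $x=g$ shows that any $k$ of the $r_i$ have sum at most $m/2$. Any set of at most $3k/2$ of them then has sum at most $3m/4$. Hence more than $3k/2$ of the $r_i$ are at least $\frac18$. At most $m/100$ exceed $100$, so

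$$J_0=\{i:\tfrac18\le r_i\le100\}\quad\text{satisfies}\quad|J_0|\ge(\rho+0.09)m. \tag{11}$$

Define $t_1\in(0,1)$ by $\Pr(|Z|>16t_1)=0.9$. Let $r_0=t_1/10$ and $J=\{i:r_i\ge r_0\}$. Then $J\supset J_0$, and

$$\sum_{i\in J}u_iu_i^T\preceq(D/r_0)I. \tag{12}$$

For $X\in\mathbf R^n$, $y=AX$ and $t\ge0$, define

$$N(t)=\frac1m\#\{i\in J:|y_i|>t\},\qquad Q(t)=\rho t+\frac1m\sum_{i\in J}(|y_i|-t)_+-\frac{\|y\|_1}{2m}.$$

Let $\tau$ be the $k$th largest of the $|y_i|$, $i\in J$. By (4) and (5), $Q(\tau)\le0$. The function $Q$ is convex, with subgradient $\rho-N(t)$ at $t$. Therefore

$$Q(t)\le|\tau-t|\,|N(t)-\rho|. \tag{13}$$

### 3.2. Gaussian test vectors

Call a covariance matrix $\Sigma$ *admissible* if $\frac14I\preceq\Sigma\preceq4I$. For $X\sim N(\mu,\Sigma)$, the standard deviation $\sigma_i$ of $y_i$ then lies in $[r_i/2,2r_i]$.

We use the Gaussian form of the geometric Brascamp–Lieb inequality [1]. If unit vectors $e_i$ satisfy $\sum_ie_ie_i^T\preceq pI$, and $f_i\ge0$ are measurable, then

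$$\mathbb E\prod_if_i(\langle e_i,g\rangle)\le\prod_i\big(\mathbb Ef_i(Z)^p\big)^{1/p}.$$

**Lemma 3.1.** *Let $X\sim N(\mu,\Sigma)$, with $\Sigma$ admissible and $|\mu|^2\le n$. For $t\in[t_1,10]$,*

$$\operatorname{Var}N(t)\lesssim1/n,\qquad\mathbb EQ(t)\lesssim(\mathbb EN(t)-\rho)^2+1/n.$$

**Proof:** By (12), the vectors $e_i=\Sigma^{1/2}u_i/|\Sigma^{1/2}u_i|$, $i\in J$, satisfy the above hypothesis with $p=16D/r_0$. Write $\bar N=\mathbb EN$. Applying Hoeffding's lemma to each indicator gives

$$\mathbb E\exp\big(\alpha m(N(t')-\bar N(t'))\big)\le\exp(mp\alpha^2/8)$$

for all real $\alpha$ and all $t'\ge0$. Thus

$$\Pr(|N(t')-\bar N(t')|\ge s)\le2e^{-cns^2},\qquad s\ge0, \tag{14}$$

which proves the variance bound.

By (9), $\sum_{i\in J_0}\langle a_i,\mu\rangle^2\le100m$. With (11), this shows that at least $m/5$ indices in $J_0$ have $\langle a_i,\mu\rangle^2\le2000$. For these indices $\sigma_i\in[\frac1{16},200]$, so the density of $|y_i|$ is bounded below on $[0,11]$. Hence $\bar N$ decreases on $[0,11]$ at a rate of at least $a$, where $a>0$ is an absolute constant.

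Let $\Delta=|\bar N(t)-\rho|$. By (10), $|Q(t)|\le5+|X|/\sqrt n$, so $\mathbb EQ(t)^2\lesssim1$. We may therefore assume that $\Delta\le at_1/2$.

Let $2\Delta/a\le s\le t_1$. If $\tau>t+s$, then $N(t+s)\ge\rho$. If $\tau<t-s$, then $N(t-s)<\rho$. In either case one of these two values of $N$ differs from its mean by at least $as/2$. By (14),

$$\Pr(|\tau-t|>s)\le4e^{-cns^2}.$$

It follows that $\mathbb E\min\{|\tau-t|,t_1\}^2\lesssim\Delta^2+1/n$. We also have $\mathbb E(N(t)-\rho)^2\lesssim\Delta^2+1/n$. By (13) and the Cauchy–Schwarz inequality, the event $|\tau-t|\le t_1$ contributes at most $C(\Delta^2+1/n)$ to $\mathbb EQ(t)$. The complementary event contributes at most $Ce^{-cn}$, because $\mathbb EQ(t)^2\lesssim1$. □

Now let $\mu=0$, and let $\Sigma$ be admissible. By (11), $\mathbb EN(t_1)\ge0.9(\rho+0.09)>\rho$. By Markov's inequality and (10), $\mathbb EN(10)<\frac15$. So there is a $t\in[t_1,10]$ with $\mathbb EN(t)=\rho$. With $\lambda=t_*/t$, we have

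$$\frac{\mathbb EQ(t)}t=-\theta+\frac1{mt_*}\sum_{i\in J}q(\lambda\sigma_i)+\frac1m\sum_{i\notin J}\Big(\rho_*-\frac{\varphi(0)\sigma_i}t\Big). \tag{15}$$

Each term of the last sum exceeds $0.15$, since $\sigma_i/t\le2r_0/t_1=0.2$. The left side is at most $C/n$ by Lemma 3.1. Hence there is an absolute constant $C_1>0$ such that

$$\varepsilon:=\theta+C_1/n\ge1/n,$$

and such that, for every admissible $\Sigma$ and its corresponding $\lambda$,

$$\sum_{i\in J}q(\lambda\sigma_i)+(m-|J|)\lesssim\varepsilon m. \tag{16}$$

It remains to prove that $\varepsilon\ge cD^{-1/2}$. We may assume that $\varepsilon$ is below a small absolute constant, and that

$$\varepsilon\le D^{-1/2},\qquad\text{whence}\qquad D\le n^2. \tag{17}$$

Let $t_0$ and $\lambda_0$ be the values of $t$ and $\lambda$ for $\Sigma=I$. Put

$$\bar r_i=\lambda_0r_i,\qquad G=\{i\in J:\tfrac12\le\bar r_i\le2\}.$$

From (6) and (16),

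$$\sum_{i\notin G}(1+r_i)+\sum_{i\in G}(\bar r_i-1)^2\lesssim\varepsilon m. \tag{18}$$

In particular $|G|\ge m/2$. For an $(n\times n)$ matrix $S$, let $L(S)$ be the vector $(u_i^TSu_i)_{i\in G}$ with its average subtracted from every element.

**Lemma 3.2.** *For every real symmetric $S$, we have $|L(S)|^2\lesssim\varepsilon m\|S\|^2$.*

**Proof:** Let $\|S\|=1$, and apply (16) with $\Sigma=I+S/2$. For $i\in G$,

$$\lambda^2\sigma_i^2=\kappa\,\bar r_i^2\big(1+\tfrac12u_i^TSu_i\big),\qquad\kappa=(\lambda/\lambda_0)^2\in[c,C].$$

These numbers are bounded, so (6) and (16) give $\sum_{i\in G}(\lambda^2\sigma_i^2-1)^2\lesssim\varepsilon m$. By (18), the same estimate holds with $\bar r_i^2$ replaced by $1$. Thus $(u_i^TSu_i)_{i\in G}$ is within distance $C\sqrt{\varepsilon m}$ of a constant vector. □

### 3.3. Removal of exceptional directions

We need a version of Lemma 3.2 for the Frobenius norm. It comes from the noncommutative little Grothendieck inequality of Pisier and Haagerup [7, 17], which reads as follows. Let $L$ be a linear map from the complex $(n\times n)$ matrices, with the operator norm, into a Hilbert space. Then there are positive semidefinite $R_1,R_2$ of trace one such that, for all $S$,

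$$|L(S)|^2\le\|L\|^2\big(\operatorname{tr}(R_1S^*S)+\operatorname{tr}(R_2SS^*)\big).$$

From now until the end of §3, sums over row indices run over $G$.

**Lemma 3.3.** *There is a symmetric matrix $P$, with $0\preceq P\preceq I$, such that*

$$w_i=Pu_i,\qquad\Omega=\sum_iw_iw_i^T,\qquad K=\sum_{i,j}\langle w_i,w_j\rangle^{10}$$

*have the following properties.*

*(a) $\|\Omega\|\lesssim D$, $\ m/4\le\operatorname{tr}\Omega\le m$, and $K\ge cm$.*

*(b) $\sum_i(w_i^TSw_i)^2\lesssim\sqrt D\,\|S\|_F^2$ for every real $S$ with $\operatorname{tr}(S\Omega)=0$.*

*(c) The matrix $W=\sum_{i,j}\langle w_i,w_j\rangle^9w_iw_j^T$ satisfies $\|W\|\lesssim K/n$.*

**Proof:** For complex $S$, the vector $L(S)$ depends only on the symmetric parts of the real and imaginary parts of $S$. So $\|L\|^2\lesssim\varepsilon m$ by Lemma 3.2. Let $R$ be the real part of $(R_1+R_2)/2$. It is positive semidefinite with trace one, and $|L(S)|^2\lesssim\varepsilon m\operatorname{tr}(RS^2)$ for real symmetric $S$.

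Put $\eta=r_0/8$. Let $\mathcal E$ be spanned by the eigenvectors of $R$ with eigenvalue at most $1/(\eta n)$. Its codimension is at most $\eta n$. For symmetric $S$ with range in $\mathcal E$, (17) gives

$$|L(S)|^2\lesssim\varepsilon D\|S\|_F^2\le\sqrt D\,\|S\|_F^2. \tag{19}$$

Let $x_i$ be the orthogonal projection of $u_i$ on $\mathcal E$. Among symmetric operators $Y$ on $\mathcal E$ with $0\prec Y\preceq I$, minimize

$$\ln\Big(m+\sum_{i,j}(x_i^TYx_j)^{10}\Big)-\frac{10}{\eta n}\ln\det Y.$$

The minimum is attained, since this function tends to infinity as $Y$ becomes singular. Let $P=Y^{1/2}$ at a minimum, extended by zero on $\mathcal E^\perp$. The matrix $W$ is positive semidefinite, has range in $\mathcal E$, and has trace $K$.

Suppose that $H$ is symmetric on $\mathcal E$ and that $P(I+sH)P$ is feasible for small $s>0$. Differentiating at $s=0$ gives

$$\frac{\operatorname{tr}(WH)}{K+m}\ge\frac{\operatorname{tr}H}{\eta n}. \tag{20}$$

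The choice $H=-xx^T$, $x\in\mathcal E$, shows that $\|W\|\le(K+m)/(\eta n)$.

We may also take for $H$ the projection on the eigenspaces of $Y$ with eigenvalue less than one. Then (20) shows that $\operatorname{tr}H\le\eta n$. So $P$ is the identity on a subspace of $\mathbf R^n$ of codimension at most $2\eta n$. By (12),

$$\operatorname{tr}\Omega=\sum_i|w_i|^2\ge|G|-2\eta nD/r_0\ge m/4.$$

By convexity, $K\ge\sum_i|w_i|^{20}\ge4^{-10}m$. With (12) and $|w_i|\le1$, this proves (a) and (c).

In (b) we may take $S$ symmetric. The numbers $w_i^TSw_i$ have sum zero, so they form the vector $L(PSP)$, and (19) applies. □

We record one consequence. Let $K_p=\sum_{i,j}\langle w_i,w_j\rangle^p$. By (a), $K_2=\|\Omega\|_F^2\lesssim Dm\lesssim DK$. Hölder's inequality and (17) then give

$$K_8\le K_2^{1/4}K^{3/4}\lesssim D^{1/4}K\le\sqrt n\,K. \tag{21}$$

### 3.4. Test vectors with an adapted covariance

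Let $\gamma_v$ be the $N(0,v)$ density, and let $\Psi(r,z,v)=\mathbb E\,\psi(r(z+\sqrt vZ))$. The heat equation gives

$$\partial_v\Psi(r,z,v)=\frac r2\big[\gamma_v(t_*/r-z)+\gamma_v(t_*/r+z)-\gamma_v(z)\big]. \tag{22}$$

This is Lipschitz in $(r,v)\in[\frac12,2]\times[\frac14,2]$, uniformly in $z$. For $0<s\le\frac12$, define

$$h_i^s=\partial_v\Psi\big(1,\ s\langle w_i,g\rangle,\ 1-s^2|w_i|^2\big),$$

and let $\bar h^s$ be the average of these numbers over $G$.

**Lemma 3.4.** *For $0<s\le\frac12$,*

$$\mathbb E\Big\|\sum_i(h_i^s-\bar h^s)w_iw_i^T\Big\|_*\lesssim\varepsilon m.$$

**Proof:** Since $\|P\|\le1$, it suffices to treat $B=\sum_i(h_i^s-\bar h^s)u_iu_i^T$. Let $S_0$ be obtained from $B$ by replacing each eigenvalue with its sign. Let $\alpha$ be the average of $u_i^TS_0u_i$ over $G$, and put

$$S=(S_0-\alpha I)/4,\qquad v_i=u_i^TSu_i.$$

Then $\|S\|\le\frac12$. For every value of $g$, Lemma 3.2 and the definition of $S_0$ give

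$$\sum_iv_i^2\lesssim\varepsilon m,\qquad\sum_iv_ih_i^s=\tfrac14\|B\|_*. \tag{23}$$

Conditionally on $g$, let

$$X_0\sim N(sPg,\ I-s^2P^2),\qquad X_1\sim N(sPg,\ I-s^2P^2+S).$$

Both covariances are admissible. For $j=0,1$, let $Q_j$ and $N_j$ be the conditional expectations of $Q(t_0)$ and $N(t_0)$, given $g$, when $X=X_j$.

Unconditionally, $X_0$ is standard normal. By (15), Lemma 3.1 and Jensen's inequality,

$$\mathbb EQ_0\ge-\theta t_0\ge-10\varepsilon,\qquad\mathbb E(N_0-\rho)^2\lesssim1/n. \tag{24}$$

A row $i\in G$ contributes

$$m^{-1}\Psi\big(\bar r_i,\ s\langle w_i,g\rangle,\ 1-s^2|w_i|^2\big)$$

to $\lambda_0Q_0$. In $\lambda_0Q_1$ the last argument is increased by $v_i$. By (22), the resulting change in $\Psi$ is at least $v_ih_i^s-C|v_i|(|v_i|+|\bar r_i-1|)$. The contribution of a row $i\notin G$ changes by at most $Cr_i/m$, because its summand in $mQ$ is $\frac12$-Lipschitz in $y_i$ and the conditional mean of $y_i$ is unchanged. Summing, and using (18) and (23), we obtain

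$$\lambda_0(Q_1-Q_0)\ge\frac{\|B\|_*}{4m}-C\varepsilon. \tag{25}$$

The probability $\Pr(|z+\sqrt vZ|>t)$ is Lipschitz in $v\ge\frac14$, uniformly in $z$ and $t$. Hence

$$|N_1-N_0|\lesssim\frac1m\sum_i|v_i|+\frac{m-|G|}m\lesssim\sqrt\varepsilon.$$

With (24), this gives $\mathbb E(N_1-\rho)^2\lesssim\varepsilon$.

On the event $|g|^2\le4n$, Lemma 3.1 applies conditionally and gives $Q_1\lesssim(N_1-\rho)^2+1/n$. The complementary event has probability at most $e^{-cn}$, and $|Q_1|\le7+|g|/\sqrt n$ always holds. So $\mathbb EQ_1\lesssim\varepsilon$. The lemma now follows from (24) and (25). □

We next remove the terms of low degree from $h_i^s$. Let $\mathrm{He}_\ell$ be the monic Hermite polynomials for the weight $\varphi$. For $\ell\ge1$ put

$$H_\ell(w)=|w|^\ell\,\mathrm{He}_\ell(\langle w,g\rangle/|w|),\qquad H_\ell(0)=0.$$

Different degrees are orthogonal, and $\mathbb EH_\ell(w)H_\ell(w')=\ell!\langle w,w'\rangle^\ell$. Mehler's formula states that, for $|a|<1$,

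$$\gamma_{1-a^2}(x-az)=\varphi(x)\sum_{\ell\ge0}\frac{a^\ell}{\ell!}\mathrm{He}_\ell(x)\mathrm{He}_\ell(z).$$

These facts can be found in [8]. Applying the formula to (22), and using $2\varphi(t_*)=\varphi(0)$, we get

$$h_i^s=\sum_{\ell=2,4,\ldots}\frac{b_\ell s^\ell}{\ell!}H_\ell(w_i),\qquad b_\ell=\frac{\varphi(0)}2\big(\mathrm{He}_\ell(t_*)-\mathrm{He}_\ell(0)\big).$$

Here $\sum_\ell b_\ell^2s^{2\ell}/\ell!\le C$, since the function in (22) is bounded. Moreover $b_8\ne0$, because for $u=t_*^2\in(0,2)$,

$$\mathrm{He}_8(t_*)-\mathrm{He}_8(0)=u\,(u^3-28u^2+210u-420)<0.$$

Take $s_j=j/8$, $j=1,\ldots,4$. The matrix $(s_j^\ell)$, $\ell=2,4,6,8$, is of Vandermonde type and is nonsingular. So there are absolute constants $\alpha_j$ such that

$$f_i:=\sum_{j=1}^4\alpha_jh_i^{s_j}=H_8(w_i)+\sum_{\ell=10,12,\ldots}c_\ell H_\ell(w_i),\qquad\sum_\ell c_\ell^2\,\ell!\le C.$$

It follows that

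$$0\le\mathbb Ef_if_j\lesssim\langle w_i,w_j\rangle^8,\qquad\mathbb Ef_iH_8(w_j)=8!\,\langle w_i,w_j\rangle^8. \tag{26}$$

Define $M=\sum_if_iw_iw_i^T$, and let $\bar f$ be the average of the $f_i$. By Lemma 3.4, $\mathbb E\|M-\bar f\Omega\|_*\lesssim\varepsilon m$. By (26),

$$\mathbb E\|\bar f\Omega\|_*\le\mathbb E\Big|\sum_if_i\Big|\lesssim\sqrt{K_8}.$$

Using (21), we conclude that

$$\mathbb E\|M\|_*\lesssim\varepsilon m+n^{1/4}\sqrt K. \tag{27}$$

### 3.5. A lower bound for the trace norm

We pair $M$ with the matrix $U=\sum_iH_8(w_i)w_iw_i^T$. The fourth moment of $U$ is estimated by tensor contractions, as in the work of Nualart and Peccati [16] on scalar Gaussian polynomials.

**Lemma 3.5.** $\ \mathbb E\operatorname{tr}U^4\lesssim K^2/n$.

**Proof:** Let $V_r$ be the matrix with rows $w_i^{\otimes r}$, and let $\Gamma_{ij}=\langle w_i,w_j\rangle$. Then $V_rV_r^T=\Gamma^{\circ r}$, where $\circ$ denotes the entrywise product. For $1\le r\le9$, put $T_r=V_r^TV_{10-r}$. Each $T_r$ is a rearrangement of the tensor $\sum_iw_i^{\otimes10}$, so $\|T_r\|_F^2=K$.

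Write $\|\cdot\|_4$ for the Schatten 4-norm, so that $\|T\|_4^4=\|T^TT\|_F^2\le\|T\|^2\|T\|_F^2$. We first show that

$$\|T_r\|_4^4\lesssim K^2/n,\qquad1\le r\le9. \tag{28}$$

By transposition it suffices to consider $r\le5$. For $r=1$ we have $T_1T_1^T=W$, and (28) follows from Lemma 3.3(c).

Regard $\omega=\Omega/\|\Omega\|_F$ as a unit vector in $\mathbf R^{n^2}$, and write

$$V_2=\beta\omega^T+V',\qquad\beta=V_2\omega,\qquad V'=V_2(I-\omega\omega^T).$$

By Lemma 3.3(b), $\|V'\|^2\lesssim\sqrt D$. By Lemma 3.3(a), $\|\Omega\|_F\ge m/(4\sqrt n)$, so $|\beta_i|\le\|\Omega\|/\|\Omega\|_F\lesssim n^{-1/2}$.

For positive semidefinite $R$, the Schur product theorem and $\Gamma_{ii}\le1$ give $\|\Gamma\circ R\|\le\|R\|$. Since $\Gamma^{\circ2}=\beta\beta^T+V'V'^T$ and $\|\Gamma\|=\|\Omega\|$, we obtain from (17)

$$\|\Gamma^{\circ3}\|\le\|\Gamma\|\max_i\beta_i^2+\|V'\|^2\lesssim D/n+\sqrt D\lesssim\sqrt D.$$

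Hence $\|V_r\|^2\lesssim\sqrt D$ for every $r\ge3$. For $r=3,4,5$ this gives $\|T_r\|^2\lesssim D\lesssim K/n$, which proves (28) for these $r$.

For $r=2$ we have $T_2=\omega\beta^TV_8+V'^TV_8$. The second term has operator norm at most $C\sqrt D$. It equals $(I-\omega\omega^T)T_2$, so its Frobenius norm is at most $\sqrt K$. The first term has rank at most one, and by (21) its squared norm is

$$\sum_{i,j}\beta_i\beta_j\Gamma_{ij}^8\lesssim K_8/n\lesssim K/\sqrt n.$$

Both terms therefore satisfy the bound in (28), and so does their sum.

Now expand

$$\mathbb E\operatorname{tr}U^4=\sum_{i_1,\ldots,i_4}\Gamma_{i_1i_2}\Gamma_{i_2i_3}\Gamma_{i_3i_4}\Gamma_{i_4i_1}\,\mathbb E\prod_{j=1}^4H_8(w_{i_j}).$$

By the diagram formula [8], the last expectation is a sum over the pairings of four groups of eight points with no pair inside a group. A pair joining groups $j$ and $l$ contributes the factor $\Gamma_{i_ji_l}$.

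After including the four displayed factors, each pairing gives a loopless multigraph on four vertices, all of degree ten. Equality of the degrees forces opposite edges to have equal multiplicities. So $\mathbb E\operatorname{tr}U^4$ is a sum of a bounded number of terms of the form

$$\sum_{i_1,\ldots,i_4}(\Gamma_{i_1i_2}\Gamma_{i_3i_4})^r(\Gamma_{i_1i_3}\Gamma_{i_2i_4})^a(\Gamma_{i_1i_4}\Gamma_{i_2i_3})^b,$$

where $r+a+b=10$, $r\ge1$ and $b\ge1$. Such a term is the inner product of the two tensors

$$\sum_{i,j}\Gamma_{ij}^r\,w_i^{\otimes a}\otimes w_i^{\otimes b}\otimes w_j^{\otimes a}\otimes w_j^{\otimes b},\qquad\sum_{i,j}\Gamma_{ij}^r\,w_i^{\otimes a}\otimes w_j^{\otimes b}\otimes w_j^{\otimes a}\otimes w_i^{\otimes b}.$$

Both are rearrangements of $T_r^TT_r$. The term is therefore at most $\|T_r\|_4^4$ in absolute value, and (28) applies. □

**Proof of NC:** By (26),

$$\mathbb E\|M\|_F^2\lesssim K,\qquad\mathbb E\operatorname{tr}(MU)=8!\,K.$$

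For $b>0$, write $U=U'+U''$, where $U'$ is the spectral part of $U$ with eigenvalues of absolute value at most $b\sqrt{K/n}$. By Lemma 3.5,

$$\mathbb E\|U''\|_F^2\le\frac n{b^2K}\,\mathbb E\operatorname{tr}U^4\lesssim\frac K{b^2}.$$

The Cauchy–Schwarz inequality gives $|\mathbb E\operatorname{tr}(MU'')|\lesssim K/b$. If $b$ is a large enough absolute constant, then

$$K\le\mathbb E\operatorname{tr}(MU')\le b\sqrt{K/n}\ \mathbb E\|M\|_*.$$

Combining this with (27), we find

$$\sqrt{nK}\lesssim\varepsilon m+n^{1/4}\sqrt K.$$

Since $n$ is large, the last term can be absorbed into the left side. Since $K\ge cm$, it follows that $\varepsilon m\ge c\sqrt{mn}$. But $\varepsilon m=\rho_*m-k+C_1m/n$. This proves **NC**, and completes the proof of Theorem 2.1. □

## 4. Number of data points required

We return to the question of choosing $m$ for given $n$ and $k$. By (7) and (8), some matrix corrects $k$ errors whenever $k<\rho_*m-\sqrt{mn}/t_*$. Solving this quadratic inequality in $\sqrt m$ gives the explicit sufficient condition

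$$m\ge k/\rho_*+7.3\sqrt{nk}+12.7\,n,\qquad1/\rho_*=4.183\ldots. \tag{29}$$

Unlike (2), this condition refers to a suitably chosen matrix. Let $m_*(n,k)$ be the least $m$ for which some $(m\times n)$ matrix corrects $k$ errors.

**Corollary 4.1.** *There are absolute constants $c,C>0$ such that the following hold.*

*(i) For all $k\ge n\ge1$,*

$$c\sqrt{nk}-C\,\frac kn\ \le\ m_*(n,k)-\frac k{\rho_*}\ \le\ C\sqrt{nk}-c\,\frac kn.$$

*(ii) For $n\ge1$ and $0\le\delta\le\frac15$, the least $m\ge n$ with $k_*(m,n)\ge(\rho_*-\delta)m$ lies between $cn/(\delta+1/n)^2$ and $Cn/(\delta+1/n)^2$.*

**Proof:** For $k\ge n$, (4) and (29) give $2k<m_*\le26k$. The left inequality in (i) follows from **NC** with $m=m_*$. The right inequality follows because the hypothesis of **SC** must fail for $m=m_*-1\ge n$.

By (3), the inequality $k_*(m,n)\ge(\rho_*-\delta)m$ implies $c\sqrt{n/m}\le\delta+C/n$, and is implied by $C\sqrt{n/m}\le\delta+c/n$. This gives (ii). □

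Thus, for $n\le k\le cn^3$, the first term of (29) is exact and the second has the correct order. For $k\ge Cn^3$ the correction changes sign, and $m_*(n,k)=k/\rho_*-\Theta(k/n)$.

The proof does not determine the best constants in the two correction terms, and **NC** is informative only for large $n$. The much smaller empirical requirement $m-n\ge22+2k$, reported in [18] for $n\le40$, concerns one fixed error pattern and a random matrix. The bounds given here apply when a single matrix must correct every pattern.

## References

1. K. Ball, "Volumes of sections of cubes and related problems," in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1376, Springer: Berlin, 1989, pp. 251–260.
2. E.J. Candès and T. Tao, "Decoding by linear programming," IEEE Trans. Inform. Theory, vol. 51, pp. 4203–4215, 2005.
3. D.L. Donoho, "High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension," Discrete Comput. Geom., vol. 35, pp. 617–652, 2006.
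4. C. Dwork, F. McSherry, and K. Talwar, "The price of privacy and the limits of LP decoding," in Proc. 39th ACM Symposium on Theory of Computing, 2007, pp. 85–94.
5. S.P. Ellis and S. Morgenthaler, "Leverage and breakdown in $L_1$ regression," J. Amer. Statist. Assoc., vol. 87, pp. 143–148, 1992.
6. S.A. Flores, "Robustness of $\ell_1$-norm estimation: From folklore to fact," author's manuscript, Universidad de Chile.
7. U. Haagerup, "The Grothendieck inequality for bilinear forms on $C^*$-algebras," Adv. Math., vol. 56, pp. 93–116, 1985.
8. S. Janson, Gaussian Hilbert Spaces, Cambridge University Press: Cambridge, 1997.
9. S. Karmalkar and E. Price, "Compressed sensing with adversarial sparse noise via L1 regression," in Proc. 2nd Symposium on Simplicity in Algorithms, 2019; arXiv:1809.08055.
10. M. Ledoux and M. Talagrand, Probability in Banach Spaces, Springer: Berlin, 1991.
11. D.R. Lewis, "Finite dimensional subspaces of $L_p$," Studia Math., vol. 63, pp. 207–212, 1978.
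12. Y. Li, "A near-optimal lower bound for $\ell_p$-subspace embeddings," arXiv:2608.14201, 2026.
13. N. Linial and I. Novik, "How neighborly can a centrally symmetric polytope be?" Discrete Comput. Geom., vol. 36, pp. 273–281, 2006.
14. P. McMullen and G.C. Shephard, "Diagrams for centrally symmetric polytopes," Mathematika, vol. 15, pp. 123–138, 1968.
15. I. Novik, "A tale of centrally symmetric polytopes and spheres," arXiv:1711.09310, 2017.
16. D. Nualart and G. Peccati, "Central limit theorems for sequences of multiple stochastic integrals," Ann. Probab., vol. 33, pp. 177–193, 2005.
17. G. Pisier, "Grothendieck's theorem for noncommutative $C^*$-algebras, with an appendix on Grothendieck's constants," J. Funct. Anal., vol. 29, pp. 397–415, 1978.
18. J.B. Rosen, H. Park, J. Glick, and L. Zhang, "Accurate solution to overdetermined linear equations with errors using $L_1$ norm minimization," Comput. Optim. Appl., vol. 17, pp. 329–341, 2000.
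19. R. Schneider, "Neighbourliness of centrally symmetric polytopes in high dimensions," Mathematika, vol. 22, pp. 176–181, 1975.
20. M. Stojnic, "Lifting $\ell_1$-optimization strong and sectional thresholds," arXiv:1306.3770, 2013.
21. E. Subag, "Following the ground states of full-RSB spherical spin glasses," Comm. Pure Appl. Math., vol. 74, pp. 1021–1044, 2021.
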